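\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{{\bar m}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\begin{document}
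\title{Active learning for cost-sensitive classification\\ in arbitrary convex models.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cost-sensitive classification every label has its own prediction cost, and an active learner chooses what to observe about these costs. We determine how many queries it needs to bound its regret at every point, for every convex model, every finite-valued feedback and every margin condition, ties included. Up to logarithmic factors and constant changes of the parameters, the answer is the cost of \emph{verification}: the size of a fixed design that would confirm a correct guess of the problem. The upper and lower bounds are not separated by any entropy, dimension or disagreement coefficient. When the cost function of each label ranges over an arbitrary convex class, one algorithm, which knows no noise parameter, is optimal for every gap function, up to logarithmic factors and the number of labels. As a consequence, we answer a question of Ndjia Njike and Siebert on the effect of ties in the parametric setting.
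\end{abstract}

\section{Introduction}
\label{sec:intro}
Collecting unlabelled examples is often cheap, whereas each annotation takes an expert's time or a physical experiment. \textit{Active learning} tries to save annotations by choosing each one in view of the previous answers. In \textit{passive learning}, by contrast, the annotated examples are drawn at random. In many applications the errors are also of unequal importance: sending a patient to the wrong specialist may be harmless or serious, depending on the patient and on the specialist. This leads to \textit{cost-sensitive classification} \citep{elkan}, where predicting the label $y$ at the point $x$ has an unknown expected cost $f(x;y)$.

\citet{source} studied this problem for H\"older cost functions, under a margin condition that allows the best labels to be tied on a set of mass $\tau$. In their rates the gain over passive learning vanishes when $\tau$ is large. They asked what happens in the parametric setting of \citet{coal}. Both settings are convex models, and so are Sobolev and kernel balls, additive models, mixtures over a dictionary and most shape constraints. The general question is therefore: \emph{given a convex model and a margin condition, how many queries are needed?}

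In this paper, we answer this question for learners whose guarantee holds at each point, as it does for the confidence-based algorithms of the nonparametric literature. Suppose that someone hands us a guess of the problem, and that we only have to check the classifier it suggests. The number of queries needed for this is the value of an optimal design problem, with no interaction in it. We prove that learning costs only logarithmically more than the hardest such check.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:contrib} lists our contributions. Section~\ref{sec:algo} contains the setting, the algorithms and the theorems. Section~\ref{sec:conclusion} concludes, and all proofs are in Appendix~\ref{sec:appendix}.

\section{Related works}
\label{sec:related}
\textbf{Active learning}. Nonparametric rates have mostly been obtained one class at a time: for smooth boundaries by \citet{castro}, and for H\"older regression functions by \citet{minsker} and \citet{locatelli}. \citet{kpotufe} discovered that ties can cancel the gain over passive learning, and introduced the refined margin condition used below. The last three works establish that the classifier is correct wherever the margin exceeds a threshold, and deduce the excess risk from this. For binary concept classes, \citet{hy} and \citet{hanneke} give general bounds in terms of the VC dimension and the star number. These bounds make no use of a model for the regression function.

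\textbf{Active learning for cost-sensitive classification}. \citet{agarwal} treats generalized linear models with a known cost matrix. \citet{coal} let the cost function of each label range over a compact convex class of finite pseudo-dimension. Their bounds involve disagreement coefficients, and their low-noise conditions exclude ties. \citet{source} allow ties for H\"older classes. We borrow from the last two works the elimination of candidate labels in Algorithm~\ref{alg:gap}.

\textbf{Two-point bounds and interactive learning}. For one linear functional and passive data, a two-point Hellinger bound gives the minimax risk over a convex model \citep{dl,jn,pw}. A counterpart for offline bandits with a convex class, tight up to a logarithm of the number of actions, appears in \citep{dem}. In sequential design, the cost of verification governs the limit of vanishing error probability \citep{chernoff,dk}, and it can be attained non-asymptotically in linear models \citep{fiez}.

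For general models, the known bounds leave a gap. The teaching dimension bounds of \citet{hegedus} differ by the logarithm of the size of the class. So do the bounds given by the decision-estimation coefficient \citep{fkqr,fgh}. For convex models, \citet{frss} and \citet{chen} replace this factor by the log-cardinality, or the log fractional covering number, of the set of decisions; see also \citet{cr}. In our problem a decision is a whole classifier, so for nonparametric classes the factor is still polynomial in the inverse accuracy. Moreover, a margin condition is not convex, and taking its convex hull typically destroys it.

Our complexity measure is a version of the constrained coefficient of \citet{fgh} in which one design has to serve all points $x$. Our subroutine combines the square-root likelihood tests of Le Cam and Birg\'e \citep{lecam} with defensive forecasting \citep{vovk,fp}, in the randomized form given by the minimax argument of \citet{hart}. It is closely related to exploration by optimization \citep{lg,frss}.

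\section{Contributions}
\label{sec:contrib}
\begin{itemize}
\item For every convex model and every margin condition, we prove upper and lower bounds on the query complexity in terms of the same verification cost (Theorems~\ref{th:up} and~\ref{th:low}). The gap is logarithmic in the number of points, the number of labels and the inverse accuracy. A key step is that a margin condition becomes nearly convex as soon as a rough classifier is known.
\item When each cost function ranges over an arbitrary convex class, we give one algorithm that is near-optimal for every gap function (Theorems~\ref{th:gapup} and~\ref{th:gaplow}). It uses neither the marginal distribution nor any noise parameter.
\item For two labels and an unknown, unrestricted marginal, we deduce the minimax query complexity for the usual excess cost in every convex model (Corollary~\ref{cor:excess}). In the parametric setting of \citet{coal}, active learning gains polynomially over passive learning for every value of $\tau$ (Corollary~\ref{cor:param}).
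\end{itemize}

\section{Algorithm}
\label{sec:algo}
We first fix the notation and the query model, then describe the algorithm and state its guarantees. Table~\ref{table} collects the main quantities.

\subsection{Setting}
\label{sec:setting}
Let $\X$ be the instance space, $P_X$ a probability on $\X$, and $\Y=\{1,\dots,M\}$ with $M\ge2$. A \emph{problem} $m$ has expected costs $f_m(x;y)\in[0,1]$. For a distribution $p$ on $\Y$, put $f_m(x;p)=\sum_yp(y)f_m(x;y)$ and define the \emph{regret}
\[
\Delta_m(x,p)=f_m(x;p)-\min_{y}f_m(x;y).
\]
We identify labels with point masses, and call $(x,y)\mapsto\Delta_m(x,y)$ the \emph{gap function}. The \emph{margin} $\Delta'_m(x)$ is the second smallest of the $M$ gaps at $x$, so it is zero at a tie. We write $\Delta_m(x)$ for the smallest positive gap, or $\infty$ if there is none. A \emph{rule} $\pi$ assigns a distribution on $\Y$ to each $x$. Its \emph{excess cost} is $\int\Delta_m(x,\pi(x))\,dP_X(x)$.

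Except in the product model introduced below, $\X$ is finite, with $N$ points. Only $\log N$ will appear, so $\X$ can be a large pool or a fine grid. We fix a seminorm $\|\cdot\|$ on $\mathbb{R}^{\X}$ such that $\|1\|\le1$ and $\|u\|\le\|w\|$ whenever $0\le u\le w$. The two main cases are the maximum norm and the $L^1(P_X)$ norm.

\begin{defi}[Correct learner]\label{def:correct}
A learner is $(\eps,\delta)$-correct on a set of problems if it returns a rule $\hat\pi$ and a function $\hat w\ge0$ with $\|\hat w\|\le\eps$ such that, for each problem $m$ of the set, with probability at least $1-\delta$,
\[
\Delta_m(x,\hat\pi(x))\le\hat w(x)\quad\text{for all }x\in\X .
\]
It is pointwise $(\eps,\delta)$-correct if this probability bound is only required for each $x$ separately.
\end{defi}

For the maximum norm one can take $\hat w\equiv\eps$, and the definition asks for regret at most $\eps$ everywhere. For the $L^1(P_X)$ norm it asks for excess cost at most $\eps$, together with a valid bound on the regret at each point.

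\subsection{Our model}
\label{sec:model}
The learner sequentially picks queries $z$ in a set $\Z$. Under the problem $m$, each query returns a fresh outcome with law $m(\cdot\mid z)$ on a finite set $\mathcal O$. We identify $m$ with the pair formed by $f_m$ and this kernel, and take convex combinations coordinatewise. The learner knows a set $\cP$ of problems, the \emph{model}.

A query can be a pair $(x,y)$ that returns one cost, or a point $x$ that returns the whole cost vector. It can also be a point that returns a class label, the costs being given by a known matrix; this includes ordinary classification. No relation between $\Z$ and $\X$ is assumed.

The following case contains the function classes of \citet{coal} and \citet{source}. In the \emph{product model}, $\X$ is any measurable space, and $\G$ is a convex set of measurable functions $\X\to[0,1]$ that is totally bounded in the uniform norm. Each $f(\cdot\,;y)$ is an arbitrary element of $\G$, and a query $(x,y)$ returns a cost in $[0,1]$ with mean $f(x;y)$. The learner may replace this cost by a Bernoulli variable with the same mean, so we take the costs to be Bernoulli.

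An \emph{allocation} $\lambda$ is a finitely supported nonnegative measure on $\Z$, with mass $|\lambda|$. A \emph{design} is an allocation of mass one. With $H^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$, put
\[
H^2_\lambda(m,\mb)=\int H^2\big(m(\cdot\mid z),\mb(\cdot\mid z)\big)\,d\lambda(z),\qquad
B(\mb,\lambda)=\{m\in\cP:\ H^2_\lambda(m,\mb)\le1\}.
\]
Roughly, the ball $B(\mb,\lambda)$ consists of the problems that the queries in $\lambda$ cannot tell apart from the \emph{reference} $\mb$. If we only know that the problem lies in a nonempty set $\cA$, the regret that can be guaranteed at $x$ is
\[
r_{\cA}(x)=\min_p\ \sup_{m\in\cA}\Delta_m(x,p).
\]

\subsection{Overall description of our algorithm}
The algorithm works in phases. At the start of phase $k$ it has a rule $\pi_k$ and a regret bound $w_k$ of norm at most $2^{-k}$. It forms the convex hull $\cC_k$ of the problems that satisfy the margin condition and agree with this bound. It then repeats two steps:
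\begin{itemize}
\item It draws a reference from $\cC_k$, and makes one query from the design that would verify this reference.
\item It updates $NM$ tests. The test $(x,y)$ bets that, at the point $x$, the label $y$ is better than the recommendation of the current reference.
\end{itemize}
The next rule is the average of the recommendations made during the phase.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
$B(\mb,\lambda)$ & Hellinger ball around the reference $\mb$\\
$r_{\cA}(x)$ & smallest regret at $x$ that can be guaranteed on $\cA$\\
$\cP(\eps,\psi)$ & problems with margin profile $\psi$ at accuracy $\eps$\\
$W(\eps,\psi)$ & verification cost of $\cP(\eps,\psi)$\\
$\pi_k,\ w_k,\ \cC_k$ & rule, regret bound and convex set in phase $k$\\
$V(A,s),\ \Gamma(f,\gamma)$ & verification costs in the product model\\
\hline
\end{tabular}
\caption{Main quantities of the analysis.}
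\label{table}
\end{table}

\subsection{Analysis of our algorithm}
\textbf{How is the reference chosen?} Each test has a capital, and its bets are fair under the reference. By convexity, we can draw the reference so that the total capital hardly grows in expectation, whatever the true problem is. If the label $y$ were much better at $x$ than the average recommendation, the capital of the test $(x,y)$ would grow exponentially. The references need never approach the true problem. This is why we pay for $NM$ tests and not for the entropy of the model.

\textbf{Why does the margin condition survive the convex hull?} Averaging two problems with large margins and different best labels can create a tie. This cannot happen if one prediction has small regret for both. On such a set of problems the margin is concave up to a small error (Lemma~\ref{lem:hull}).

\textbf{Why can no learner do better?} Run a correct learner on the reference and record its expected numbers of queries. Its random output is good, with constant probability, for each problem in the corresponding ball. Convexity turns this into one rule that is good for all of them (Lemma~\ref{lem:quantile}), so the recorded allocation verifies the reference.

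\subsection{Theoretical results}

\subsubsection{Assumptions}
\begin{ass}[Convex model]\label{ass:convex}
The model $\cP$ is convex. The functions $z\mapsto m(o\mid z)$, for $m\in\cP$ and $o\in\mathcal O$, are measurable and form a totally bounded set in the uniform norm.
\end{ass}
This assumption is in force throughout. Its second part is automatic when $\Z$ is finite, and is only used qualitatively. Next we recall the noise condition of \citet{kpotufe} and \citet{source}.

\begin{ass}[Refined margin noise assumption]\label{ass:noise}
There are $\beta\ge0$, $\tau\in[0,1]$ and $C_\beta,C'_\beta\ge1$ such that, for all $s>0$,
\[
P_X(\Delta_m(X)\le s)\le C_\beta s^\beta\qquad\text{and}\qquad P_X(\Delta'_m(X)\le s)\le\tau+C'_\beta s^\beta .
\]
\end{ass}
The first inequality converts regret into excess cost:
\begin{equation}\label{eq:convert}
\text{a classifier $\X\to\Y$ with regret at most $\gamma$ everywhere has excess cost at most $C_\beta\gamma^{\beta+1}$.}
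\end{equation}
The second inequality is the one that saves queries. We allow any nondecreasing \emph{profile} $\psi:(0,\infty)\to[0,\infty)$ as its right-hand side, and we impose it only up to the target accuracy.

\begin{defi}[Margin class and verification cost]\label{def:W}
Let $\cP(\eps,\psi)$ be the set of $m\in\cP$ for which there is $u\ge0$ with $\|u\|\le\eps$ and $P_X(\Delta'_m+u\le s)\le\psi(s)$ for all $s>0$. Its verification cost is
\[
W(\eps,\psi)=\sup_{\mb\in\cP(\eps,\psi)}\ \inf\Big\{|\lambda|:\ \big\|r_{B(\mb,\lambda)\cap\cP(\eps,\psi)}\big\|\le\eps\Big\},
\]
where $\sup\emptyset=0$ and $\inf\emptyset=\infty$. We also put $\psi^+(s)=2\psi(128s)$.
\end{defi}

For $\psi(s)=\tau+C'_\beta s^\beta$, the class $\cP(\eps,\psi)$ contains every problem of $\cP$ that satisfies Assumption~\ref{ass:noise}, and $\psi^+$ has the same form with the same exponent. In the maximum norm, the slack $u$ then amounts to raising $\tau$ by $O(\eps^\beta)$ and changing $C'_\beta$. For $\psi\equiv1$ there is no margin condition: both $\psi$ and $\psi^+$ give the whole model, and we write $W(\eps)$.

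In the product model, we regard $g\in\G$ as a Bernoulli kernel on $\X$, and allocations as measures on $\X$. For $A\subset\X$ and $f\in\G^M$, define
\begin{align*}
V(A,s)&=\sup_{\bar g\in\G}\ \inf\big\{|\lambda|:\ |g-\bar g|\le s\text{ on }A\text{ for all }g\in\G\text{ with }H^2_\lambda(g,\bar g)\le1\big\},\\
\Gamma(f,\gamma)&=\sup_{s\ge\gamma/32}V\big(\{\Delta'_f\le16s\},s\big).
\end{align*}
Thus $\Gamma(f,\gamma)$ depends on $f$ only through its margin.

\subsubsection{Specific choice of tests and references}
\label{sec:tests}
The subroutine \textsc{Verify} takes a nonempty convex set $\cC\subset\cP$ and a budget $n$. For each $\mb\in\cC$, it also takes a design $q_\mb$ and affine functions $\ell_{\mb,1},\dots,\ell_{\mb,J}$ on $\cC$, the \emph{tests}, such that
\begin{equation}\label{eq:minorant}
\ell_{\mb,j}(m)\le H^2_{q_\mb}(m,\mb)\qquad\text{for all }m\in\cC .
\end{equation}
Let $\eta=1/(3n)$, and write $\E_{q,m}$ for the expectation over $z\sim q$ and $o\sim m(\cdot\mid z)$. Lemma~\ref{lem:bet} provides \emph{bets} $b_{\mb,j}(z,o)\in(0,\eta^{-2}]$ with
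\begin{equation}\label{eq:bet}
\E_{q_\mb,\mb}\,b_{\mb,j}=1,\qquad \E_{q_\mb,m}[1/b_{\mb,j}]\le e^{2\eta-2\ell_{\mb,j}(m)}\quad\text{for all }m\in\cC .
\end{equation}
The capitals start at $S_{0,j}=1$. At step $t=1,\dots,n$, Lemma~\ref{lem:forecast} provides a finitely supported distribution $\mu_t$ on $\cC$ with
\begin{equation}\label{eq:forecast}
\sum_{\mb}\mu_t(\mb)\sum_jS_{t-1,j}\,\E_{q_\mb,m}\,b_{\mb,j}\le(1+\eta)\sum_jS_{t-1,j}\qquad\text{for all }m\in\cC .
\end{equation}
The subroutine draws $\mb_t\sim\mu_t$ and $z_t\sim q_{\mb_t}$, observes $o_t$, and sets $S_{t,j}=S_{t-1,j}\,b_{\mb_t,j}(z_t,o_t)$. It returns $\mb_1,\dots,\mb_n$.

\begin{algorithm}[htbp]
\caption{Active learning in a convex model}\label{alg:main}
\KwIn{$\cP$, $\|\cdot\|$, $P_X$, $\psi$, and $\eps,\delta\in(0,1)$}
$K=\lceil\log_2(1/\eps)\rceil$, $\Lambda=\log(2NMK/\delta)$, $w_0\equiv1$, $\pi_0$ arbitrary\;
\For{$k=0,\dots,K-1$}{
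$\cC_k=\conv\{m\in\cP(2^{-k},\psi):\ \Delta_m(x,\pi_k(x))\le w_k(x)\text{ for all }x\}$\;
If $\cC_k$ is empty, stop and return $(\pi_k,0)$\;
$v=1+W(2^{-k-2},\psi^+)$ and $n_k=\lceil8v\Lambda\rceil$\;
For $\mb\in\cC_k$, choose a design $q_\mb$ such that $r_\mb=r_{B(\mb,vq_\mb)\cap\cC_k}$ has norm at most $2^{-k-2}$, and let $p_\mb(x)$ attain the minimum in $r_\mb(x)$\;
Run \textsc{Verify} on $\cC_k$ with budget $n_k$ and the $NM$ tests
$\ell_{\mb,(x,y)}(m)=\dfrac{f_m(x;p_\mb(x))-f_m(x;y)-r_\mb(x)}{2v\,w_k(x)}$\;
$\pi_{k+1}=\frac1{n_k}\sum_tp_{\mb_t}$ and $w_{k+1}=\frac14w_k+\frac1{n_k}\sum_tr_{\mb_t}$\;
}
\KwOut{$(\pi_K,w_K)$}
\end{algorithm}

In the product model with target regret $\gamma$, we fix a finite measurable partition of $\X$ such that every $g\in\G$ oscillates by at most $\gamma/4$ on each cell. There, $N$ denotes the number of cells and $\X_0$ contains one point of each cell.

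\begin{algorithm}[htbp]
\caption{Gap-adaptive active learning in the product model}\label{alg:gap}
\KwIn{$\G$, and $\gamma,\delta\in(0,1)$}
$K=1+\lceil\log_2(1/\gamma)\rceil$, $\Lambda=\log(4NMK/\delta)$, and $\Y(x)=\Y$ for $x\in\X_0$\;
\For{$s=2^{-4},2^{-5},\dots,2^{-K-3}$}{
\For{$y\in\Y$ with $A_y=\{x\in\X_0:\ y\in\Y(x),\ |\Y(x)|\ge2\}$ nonempty}{
$v=1+V(A_y,s)$\;
For $\bar g\in\G$, choose a design $q_{\bar g}$ such that $vH^2_{q_{\bar g}}(g,\bar g)\le1$ implies $|g-\bar g|\le s$ on $A_y$\;
Run \textsc{Verify} on $\G$, querying the label $y$, with budget $\lceil v\Lambda\rceil$ and the tests
$\ell_{\bar g,(x,\pm)}(g)=\big(\pm(g(x)-\bar g(x))-s\big)/(vs)$, $x\in A_y$\;
Let $\hat f(\cdot\,;y)$ be the average of the returned references\;
}
Where $|\Y(x)|\ge2$, discard the labels $y$ with $\hat f(x;y)>4s+\min_{y'\in\Y(x)}\hat f(x;y')$\;
}
\KwOut{the classifier that predicts an element of $\Y(x)$ on the cell of each $x\in\X_0$}
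\end{algorithm}

\subsubsection{Rate of convergence}
We state the rates as numbers of queries needed for a given accuracy.

\begin{theo}[Upper bound for every convex model]\label{th:up}
Let $\eps,\delta\in(0,1)$ and $K=\lceil\log_2(1/\eps)\rceil$. Whenever the bound below is finite, Algorithm~\ref{alg:main} is $(\eps,\delta)$-correct on $\cP(\eps,\psi)$ and makes at most
\[
9\log\Big(\frac{2NMK}{\delta}\Big)\sum_{k=0}^{K-1}\Big(1+W\big(2^{-k-2},\psi^+\big)\Big)\quad\text{queries.}
\]
\end{theo}

\begin{theo}[Upper bound for every gap function]\label{th:gapup}
In the product model, let $\gamma,\delta\in(0,1)$ and $K=1+\lceil\log_2(1/\gamma)\rceil$. For every $f\in\G^M$, with probability at least $1-\delta$, Algorithm~\ref{alg:gap} returns a classifier with regret at most $\gamma$ everywhere, after at most
\[
2MK\big(1+\Gamma(f,\gamma)\big)\log(4NMK/\delta)\quad\text{queries.}
\]
\end{theo}

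\subsubsection{Lower bounds}
Both lower bounds hold for each fixed model, and they only require pointwise correctness.

\begin{theo}[Lower bound for every convex model]\label{th:low}
Let $\eps>0$. If a learner makes at most $n$ queries and is pointwise $(\eps,\frac1{12})$-correct on $\cP(\eps,\psi^+)$, then
\[
n\ge2^{-14}\,W(24\eps,\psi).
\]
\end{theo}

Let $Q(\eps,\psi)$ be the smallest budget of a learner that is $(\eps,\frac1{12})$-correct on $\cP(\eps,\psi)$. Since this class shrinks with $\eps$, we compare the running maxima $Q^*(\eps,\psi)=\sup_{t\ge\eps}Q(t,\psi)$ and $W^*(\eps,\psi)=\sup_{t\ge\eps}W(t,\psi)$. Theorems~\ref{th:up} and~\ref{th:low} give our main result:
\begin{equation}\label{eq:main}
\boxed{\begin{aligned}
W^*(24\eps,\psi)&\le2^{14}\,Q^*(\eps,\psi^+),\\
Q^*(\eps,\psi)&\le9K\log(24NMK)\,\big(1+W^*(\eps/4,\psi^+)\big),
\end{aligned}}
\end{equation}
with $K=\lceil\log_2(1/\eps)\rceil$. The stars can be dropped whenever verification is most expensive at the finest accuracy. This is always so in the absence of a margin condition.

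\begin{theo}[Lower bound for every gap function]\label{th:gaplow}
In the product model, let $\gamma>0$ and $\delta\in(0,1/4)$. Consider a learner that stops almost surely and returns a classifier $\hat y$ with $\PP_{f}(\Delta_{f}(x,\hat y(x))>\gamma/256)\le\delta$ for all $f\in\G^M$ and $x\in\X$. Let $T$ be its number of queries. Then, for every $f\in\G^M$,
\[
\sup\big\{\E_{f^\circ}T:\ f^\circ\in\G^M,\ \Delta_{f^\circ}(x,y)=\tfrac1{64}\Delta_f(x,y)\text{ for all }x,y\big\}\ \ge\ \frac{\Gamma(f,\gamma)}{12}\log\frac1{4\delta}.
\]
\end{theo}

The problems $f^\circ$ have the same Bayes classifiers and the same ties as $f$. If $f$ satisfies Assumption~\ref{ass:noise}, they satisfy it with the same $\beta$ and $\tau$. Hence Algorithm~\ref{alg:gap} is near-optimal for all noise parameters and all marginals at once.

\begin{rem}\label{rem:log}
The factor $\log N$ cannot be removed. For binary classification with a nondecreasing regression function on $N$ ordered points, and the maximum norm, $W(\eps)\le16/\eps^2$, whereas $Q(\eps,1)\ge\log_2N-1$ for $\eps<1/2$.
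\end{rem}

\subsubsection{Consequences for the excess cost}
\label{sec:cons}
The learner of \citet{source} chooses its query points freely and has no access to $P_X$. In this protocol, if the marginal is unrestricted, the verification cost also determines the usual minimax excess cost. In both corollaries we adjoin to $\X$ one point $x_\circ$ with known costs $(0,1,\dots,1)$. It stands for the easy instances, which must exist for a margin condition to be satisfiable in general.

\begin{cor}[Minimax excess cost]\label{cor:excess}
Let $M=2$, take the maximum norm, and let $\eps\in(0,1)$. Let $n(\eps)$ be the smallest budget with which a learner without access to $P_X$ returns a classifier of expected excess cost at most $\eps$, for all $m\in\cP$ and $P_X$ that satisfy Assumption~\ref{ass:noise}. Put $\gamma=\eps^{1/(\beta+1)}$ and $K=\lceil\log_2(4C_\beta/\gamma)\rceil$. Then, for every $\tau$,
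\[
2^{-14}\,W(288\gamma)\ \le\ n(\eps)\ \le\ 9K\log(8NK/\eps)\Big(1+W\big(\gamma/(16C_\beta)\big)\Big).
\]
\end{cor}

\begin{cor}[Parametric setting]\label{cor:param}
In the product model, let $\G$ have finite pseudo-dimension and at least two elements. Under Assumption~\ref{ass:noise}, for every $\tau\in[0,1]$ and $n\ge2$, the minimax expected excess cost with $n$ queries lies between
\[
c\,n^{-(\beta+1)/2}\qquad\text{and}\qquad C\,(n/\log n)^{-(\beta+1)/2}.
\]
With $n$ passive observations it is at least $c\,n^{-(\beta+1)/(\beta+2)}$. These bounds hold whether or not $P_X$ is known, and $c,C>0$ depend only on $\G$, $M$, $\beta$ and $C_\beta$.
\end{cor}

This answers the question of \citet{source}: for $\beta>0$ the gain is polynomial, however large the mass of the ties. The set function $V(\cdot,s)$ explains the contrast with the H\"older case. The following bounds are checked in Section~\ref{sec:proofcons}.
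\begin{itemize}
\item For a parametric class, $V(A,s)\le C/s^2$ however large $A$ is, so ties cost nothing.
\item For an $\alpha$-H\"older ball on $[0,1]^d$, $\alpha\le1$, the bound on $V(A,s)$ grows with the covering number of $A$. If $P_X$ has a density bounded below on the cube and $\alpha\beta\le d$, Assumption~\ref{ass:noise} gives $\Gamma(f,\gamma)\le C(\tau+\gamma^\beta)\gamma^{-2-d/\alpha}$. With \eqref{eq:convert}, this recovers both regimes of \citet{source} up to logarithms.
\item If these functions are also nondecreasing in one coordinate, then $V(\X,s)\le Cs^{-3-(d-1)/\alpha}$. Up to logarithms, the excess cost is then at most $n^{-\alpha(\beta+1)/(3\alpha+d-1)}$, for every marginal and every $\tau$.
\end{itemize}

\section{Conclusion and perspectives}
\label{sec:conclusion}
In a convex model with a margin condition, learning a cost-sensitive classifier is only logarithmically harder than verifying one. The study of a new model thus reduces to a design problem around a known reference.

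Three questions remain open. First, we make no claim on running time. Second, Algorithm~\ref{alg:main} needs the profile $\psi$, while the adaptive Algorithm~\ref{alg:gap} is limited to product models and loses a factor $M$. Third, for a known marginal, Theorem~\ref{th:low} concerns learners that bound their regret at each point, and the bare excess cost can be cheaper. For example, take binary classification with $P_X$ uniform and class-one probabilities that sum to at most one over $\X$. Always predicting class zero has excess cost at most $1/N$, although any single point could be misclassified. A characterization for that criterion would require a different quantity.

\newpage
\appendix
\section{Missing proofs}
\label{sec:appendix}
After some preliminaries, we prove the upper bounds in Sections~\ref{sec:proofup} and~\ref{sec:proofgapup}, the lower bounds in Sections~\ref{sec:prooflow} and~\ref{sec:proofgaplow}, and their consequences in Section~\ref{sec:proofcons}.

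\subsection{Notations}
We write $\conv$ for the set of finite convex combinations, and $\PP_m,\E_m$ for probability and expectation when the learner runs on $m$. We use the following facts.
\begin{itemize}
\item[(F1)] $H^2$ is jointly convex, so the balls $B(\mb,\lambda)$ are convex. In particular, if $\kappa=H^2_\lambda(m,\mb)>1$, then $\mb+(m-\mb)/\kappa\in B(\mb,\lambda)$. Also, the total variation distance is at most $\sqrt{2H^2}$.
\item[(F2)] The minimax theorem \citep{fan}: let $E\subset\mathbb{R}^D$ be compact and convex, and let $F$ be convex. If $\Phi:E\times F\to\mathbb{R}$ is continuous and convex in its first argument and concave in its second, then $\min_E\sup_F\Phi=\sup_F\min_E\Phi$.
\item[(F3)] For every finite measure $\nu$ on $\Z$, there is an allocation $\lambda$ of the same mass with $H^2_\lambda\ge H^2_\nu-1$ on $\cP\times\cP$. Indeed, total boundedness gives finite measurable partitions of $\Z$ on whose cells all the kernels oscillate arbitrarily little. Move the mass of each cell to one of its points, and use the uniform continuity of $H^2$.
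\item[(F4)] For $a\ge1$, we have $\cP(a\eps,\psi)\subset\cP(\eps,\psi(a\,\cdot))$. Indeed, $\Delta'_m+u/a\le s$ implies $\Delta'_m+u\le as$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:up}}
\label{sec:proofup}
The first two lemmas show that \textsc{Verify} is well defined. In both, $\cC\subset\cP$ is nonempty and convex, and $\eta\in(0,1)$.

\begin{lem}[Bets]\label{lem:bet}
Let $q$ be a design, let $\mb\in\cC$, and let $\ell$ be affine with $\ell\le H^2_q(\cdot,\mb)$ on $\cC$. There is a function $b$ with values in $(0,\eta^{-2}]$ such that $\E_{q,\mb}b=1$ and $\E_{q,m}[1/b]\le e^{2\eta-2\ell(m)}$ for all $m\in\cC$.
\end{lem}
\begin{proof}
For $\phi:\operatorname{supp}(q)\times\mathcal O\to[\eta,1/\eta]$, put
\[
\Phi(\phi,m)=\tfrac12\E_{q,\mb}\phi+\tfrac12\E_{q,m}[1/\phi]+\ell(m).
\]
This is convex in $\phi$ and affine in $m$. For fixed $m$, let $\phi$ be $\sqrt{m(o\mid z)/\mb(o\mid z)}$ clipped to $[\eta,1/\eta]$, with $0/0=1$. At every $(z,o)$,
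\[
\tfrac12(\mb\phi+m/\phi)\le\sqrt{m\mb}+\tfrac\eta2(m+\mb).
\]
Hence $\Phi(\phi,m)\le1-H^2_q(m,\mb)+\eta+\ell(m)\le1+\eta$. By (F2), one $\phi$ satisfies $\Phi(\phi,m)\le1+\eta$ for all $m\in\cC$. Take $b=\phi/\E_{q,\mb}\phi$. By the inequality of arithmetic and geometric means,
\[
\E_{q,m}[1/b]=\E_{q,\mb}\phi\cdot\E_{q,m}[1/\phi]\le(1+\eta-\ell(m))^2\le e^{2\eta-2\ell(m)}.\qedhere
\]
\end{proof}

\begin{lem}[Choice of the reference]\label{lem:forecast}
For each $\mb\in\cC$, let $q_\mb$ be a design, and let $b_\mb$ have values in $[0,\eta^{-2}]$ and satisfy $\E_{q_\mb,\mb}b_\mb=1$. There is a finitely supported distribution $\mu$ on $\cC$ such that $\sum_\mb\mu(\mb)\E_{q_\mb,m}b_\mb\le1+\eta$ for all $m\in\cC$.
\end{lem}
\begin{proof}
The function $U(\mb,m)=\E_{q_\mb,m}b_\mb-1$ is affine in $m$, and $U(\mb,\mb)=0$. By total boundedness there are $m_1,\dots,m_I\in\cC$ such that each $m\in\cC$ has an index $i$ with $\sup_\mb|U(\mb,m)-U(\mb,m_i)|\le\eta/2$. So it suffices to show that the convex hull of the vectors $(U(\mb,m_i))_{i\le I}$, $\mb\in\cC$, meets $(-\infty,\eta/2)^I$. If it did not, a separating hyperplane would give a probability vector $a$ with $\sum_ia_iU(\mb,m_i)\ge\eta/2$ for all $\mb\in\cC$. For $\mb=\sum_ia_im_i$ the left-hand side is zero, a contradiction.
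\end{proof}

Applying this lemma to $b_\mb=\sum_jS_{t-1,j}b_{\mb,j}/\sum_jS_{t-1,j}$ gives \eqref{eq:forecast}.

\begin{prop}[Favorable event]\label{prop:verify}
Suppose that \eqref{eq:minorant} holds and that the true problem $m$ lies in $\cC$. With probability at least $1-\delta$, the output of \textsc{Verify} satisfies
\[
\sum_{t=1}^n\ell_{\mb_t,j}(m)\le\log(2J/\delta)\qquad\text{for all }j\le J .
\]
\end{prop}
\begin{proof}
Call this sum $\Sigma_j$. By \eqref{eq:forecast}, $\E\sum_jS_{n,j}\le Je^{n\eta}$. Applying \eqref{eq:bet} at each step, conditionally on the past and on $\mb_t$, gives $\E[e^{2\Sigma_j}/S_{n,j}]\le e^{2n\eta}$. By the Cauchy--Schwarz inequality,
\[
\E\sum_je^{\Sigma_j}\le\Big(\E\sum_jS_{n,j}\Big)^{1/2}\Big(\E\sum_j\frac{e^{2\Sigma_j}}{S_{n,j}}\Big)^{1/2}\le Je^{3n\eta/2}\le2J .
\]
Markov's inequality concludes the proof.
\end{proof}

The next lemma is used for both the upper and the lower bound.

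\begin{lem}[Convex hull of a margin class]\label{lem:hull}
Let $\cA\subset\cP(\eps,\psi)$ and $w\ge0$. Suppose that, for every $x$ and all $m,m'\in\cA$, some $p$ satisfies $\Delta_m(x,p)\le w(x)$ and $\Delta_{m'}(x,p)\le w(x)$. Then
\[
\conv\cA\subset\cP\big(\eps+4\|w\|,\ 2\psi(2\,\cdot)\big).
\]
\end{lem}
\begin{proof}
Let $m=\sum_ia_im_i$ be a convex combination of elements of $\cA$. It lies in $\cP$. We claim that
\begin{equation}\label{eq:concave}
\Delta'_m(x)\ge\sum_ia_i\Delta'_{m_i}(x)-4w(x)\qquad\text{for all }x .
\end{equation}
Fix $x$ and drop it from the notation. The claim is clear if $\Delta'_{m_i}\le2w$ for all $i$. Otherwise, say $\Delta'_{m_1}>2w$, and let $y$ be the unique best label of $m_1$. Any $p$ with $\Delta_{m_1}(p)\le w$ has $p(y)>1/2$. The hypothesis for the pair $(m_1,m_i)$ therefore gives $\Delta_{m_i}(y)\le2w$ for every $i$.

The function $D(m')=\min_{y'\ne y}f_{m'}(y')-f_{m'}(y)$ is concave. It satisfies $D(m')\le\Delta'_{m'}$, with equality when $y$ is optimal for $m'$. If $y$ is not optimal for $m_i$, then $D(m_i)=-\Delta_{m_i}(y)\ge-2w$ and $\Delta'_{m_i}\le\Delta_{m_i}(y)\le2w$. In both cases $D(m_i)\ge\Delta'_{m_i}-4w$. Now \eqref{eq:concave} follows from $\Delta'_m\ge D(m)\ge\sum_ia_iD(m_i)$.

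Let $u_i$ be the function that Definition~\ref{def:W} attaches to $m_i$, and put $u=4w+\sum_ia_iu_i$. Then $\|u\|\le\eps+4\|w\|$. If $\Delta'_m+u\le s$ at a point, then $\sum_ia_i(\Delta'_{m_i}+u_i)\le s$ there. By Markov's inequality, the indices with $\Delta'_{m_i}+u_i\le2s$ at that point have total weight at least $1/2$. Hence
\[
P_X(\Delta'_m+u\le s)\le2\sum_ia_iP_X(\Delta'_{m_i}+u_i\le2s)\le2\psi(2s).\qedhere
\]
\end{proof}

\begin{lem}[One phase]\label{lem:phase}
Suppose that $w_k>0$ everywhere, $\|w_k\|\le2^{-k}$ and $\cC_k\neq\emptyset$. Then the designs $q_\mb$ of Algorithm~\ref{alg:main} exist, and its tests satisfy \eqref{eq:minorant}.
\end{lem}
\begin{proof}
Lemma~\ref{lem:hull}, with the common prediction $\pi_k(x)$, and (F4) give
\[
\cC_k\subset\cP\big(5\cdot2^{-k},2\psi(2\,\cdot)\big)\subset\cP\big(2^{-k-2},2\psi(40\,\cdot)\big)\subset\cP(2^{-k-2},\psi^+).
\]
By the definition of $W$, each $\mb\in\cC_k$ has an allocation $\lambda$ of mass at most $v$ with $\|r_{B(\mb,\lambda)\cap\cC_k}\|\le2^{-k-2}$. Adding mass only shrinks the ball, so we can take $\lambda=vq_\mb$ for a design $q_\mb$.

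Fix $x$ and $\mb$, and write $p=p_\mb(x)$, $r=r_\mb(x)$ and $w=w_k(x)$. Regret is convex in the problem, so $\Delta_m(x,\pi_k(x))\le w$ on all of $\cC_k$. In particular $r\le w$. Let $m\in\cC_k$ and $\kappa=vH^2_{q_\mb}(m,\mb)$. Inequality \eqref{eq:minorant} follows once we show that
\[
\Delta_m(x,p)\le r+2w\kappa .
\]
If $\kappa\le1$, then $\Delta_m(x,p)\le r$ by the choice of $p$. If $\kappa>1$, then $m'=\mb+(m-\mb)/\kappa$ lies in $B(\mb,\lambda)\cap\cC_k$ by (F1). The function
\[
F(m)=f_m(x;p)-f_m(x;\pi_k(x))=\Delta_m(x,p)-\Delta_m(x,\pi_k(x))
\]
is affine, and on $B(\mb,\lambda)\cap\cC_k$ it takes values in $[-w,w]$. Thus $F(m)=\kappa F(m')-(\kappa-1)F(\mb)\le(2\kappa-1)w$. It follows that $\Delta_m(x,p)\le F(m)+w\le2w\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
By induction, whatever the outcomes are, $w_k>0$ and $\|w_k\|\le2^{-k}$. Indeed, $\|w_{k+1}\|\le\frac14\|w_k\|+2^{-k-2}$. So the algorithm is well defined, and the bound it returns has norm at most $\eps$. Since $v\Lambda\ge1$, phase $k$ makes at most $9v\Lambda$ queries, which gives the stated budget.

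Let the true problem $m$ lie in $\cP(\eps,\psi)$. We prove by induction that $\Delta_m(x,\pi_k(x))\le w_k(x)$ for all $x$, except on an event of probability at most $k\delta/K$. This is clear for $k=0$. If the inequality holds at some $k<K$, then $m\in\cC_k$, because $\eps\le2^{-k}$. Condition on the past and apply Proposition~\ref{prop:verify} with confidence $\delta/K$. On its event, for all $x$ and $y$,
\[
f_m(x;\pi_{k+1}(x))-f_m(x;y)-\frac1{n_k}\sum_tr_{\mb_t}(x)\le\frac{2v\Lambda}{n_k}w_k(x)\le\frac{w_k(x)}4 .
\]
Maximizing over $y$ gives the inequality at $k+1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gapup}}
\label{sec:proofgapup}
Consider one call to \textsc{Verify}. The quantity $V(A_y,s)$ is finite because $A_y$ is finite, so the designs $q_{\bar g}$ exist. For $g\in\G$ put $\kappa=vH^2_{q_{\bar g}}(g,\bar g)$. By (F1), $|g-\bar g|\le s\max(1,\kappa)\le s(1+\kappa)$ on $A_y$. Hence the at most $2N$ tests satisfy \eqref{eq:minorant}. By Proposition~\ref{prop:verify}, with conditional probability at least $1-\delta/(MK)$,
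\[
|\hat f(x;y)-f(x;y)|\le s+\frac{vs\Lambda}{\lceil v\Lambda\rceil}\le2s\qquad\text{for all }x\in A_y .
\]
With probability at least $1-\delta$ this holds for all calls. We work on that event.

We claim that, at the start of the phase with parameter $s$, each $\Y(x)$ contains all the optimal labels and only labels with gap at most $16s$. This is true for $s=1/16$. During the phase no optimal label is discarded, since the estimates are accurate to $2s$. Every surviving label has gap at most $8s$, and this proves the claim for the next phase.

It follows that $A_y\subset\{\Delta'_f\le16s\}$. All phases have $s>\gamma/32$, so $v\le1+\Gamma(f,\gamma)$. There are at most $MK$ calls, each with at most $2v\Lambda$ queries. The last phase has $s\le\gamma/16$, so the regret on $\X_0$ is at most $\gamma/2$. Moving within a cell adds at most $\gamma/2$. \qed

\subsection{Proof of Theorem \ref{th:low}}
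\label{sec:prooflow}
The first lemma is a standard change of measure. We include its proof.

\begin{lem}\label{lem:transfer}
Consider a learner with a finite budget, and let $\nu$ be the measure that counts its expected queries under $\mb$. If $H^2_\nu(m,\mb)\le2^{-13}$, then $\PP_\mb(E)\le\PP_m(E)+1/8$ for every event $E$.
\end{lem}
\begin{proof}
Let $h_t=H^2(m(\cdot\mid z_t),\mb(\cdot\mid z_t))$ and $\sigma=2^{-9}$. Interrupt the learner just before any query that would bring $\sum_th_t$ above $\sigma$. By Markov's inequality, under $\mb$ this happens with probability at most $2^{-13}/\sigma=1/16$.

Fix the internal randomness of the learner. If $\sum_th_t\le\sigma$ along every path, the two laws of the transcript have affinity $1-H^2$ at least $1-\sigma$. This follows by induction on the number of queries, from $(1-h_1)(1-(\sigma-h_1))\ge1-\sigma$. So the two laws of the interrupted run are within $\sqrt{2\sigma}=1/16$ in total variation. Apply this to the event that $E$ occurs without interruption.
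\end{proof}

\begin{lem}[From a random prediction to a fixed one]\label{lem:quantile}
Let $\cC\subset\cP$ be nonempty and convex, and fix $x$ and $R\ge0$. Suppose that a random distribution $\hat p$ on $\Y$, whose law does not depend on $m$, satisfies $\PP(\Delta_m(x,\hat p)>R)\le1/3$ for every $m\in\cC$. Then $r_{\cC}(x)\le3R$.
\end{lem}
\begin{proof}
Drop $x$ from the notation. For a finitely supported distribution $\mu$ on $\cC$, let $m_\mu\in\cC$ be its mean and put $\rho(\mu)=\min_p\E_{m\sim\mu}\Delta_m(p)$. By (F2), $r_{\cC}=\sup_\mu\rho(\mu)$. Since $f_m$ is affine in $m$,
\begin{equation}\label{eq:bayes}
\E_{m\sim\mu}\Delta_m(p)=\rho(\mu)+\Delta_{m_\mu}(p)\qquad\text{for every }p .
\end{equation}
Fix $\mu$. By averaging over $\hat p$, there is a $p$ for which the set $\{m:\Delta_m(p)\le R\}$ has $\mu$-mass $a\ge2/3$. If $a=1$, then $\rho(\mu)\le R$. Otherwise, condition on this set and on its complement to write $\mu=a\mu_1+(1-a)\mu_2$ with $\rho(\mu_1)\le R$.

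The hypothesis applies to $m_{\mu_1}$ and to $m_{\mu_2}$, so some $p'$ has regret at most $R$ for both. By \eqref{eq:bayes},
\[
\rho(\mu)\le\E_{m\sim\mu}\Delta_m(p')\le a\rho(\mu_1)+(1-a)\rho(\mu_2)+R\le2R+r_{\cC}/3 .
\]
Taking the supremum over $\mu$ gives $r_{\cC}\le3R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
We may assume that $\hat w\le1$. Fix $\mb\in\cP(24\eps,\psi)$, and let $\nu$ count the expected queries under $\mb$. By (F3), applied to $2^{14}\nu$, there is an allocation $\lambda$ with $|\lambda|\le2^{14}n$ such that $H^2_\nu(m,\mb)\le2^{-13}$ on $B=B(\mb,\lambda)$.

Put $R(x)=8\,\E_\mb\hat w(x)$. Then $\|R\|\le8\eps$ by Jensen's inequality, and $\PP_\mb(\hat w(x)>R(x))\le1/8$ by Markov's inequality. Together with Lemma~\ref{lem:transfer} and the correctness of the learner, this gives
\begin{equation}\label{eq:third}
\PP_\mb\big(\Delta_m(x,\hat\pi(x))>R(x)\big)\le\tfrac1{12}+\tfrac18+\tfrac18=\tfrac13
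\qquad\text{for all }x\text{ and all }m\in B\cap\cP(\eps,\psi^+).
\end{equation}
Let $\cA=B\cap\cP(24\eps,\psi)$. By (F4), inequality \eqref{eq:third} applies on $\cA$. So any two members of $\cA$ share a prediction of regret at most $R(x)$ at $x$. Lemma~\ref{lem:hull} and (F4) now yield
\[
\conv\cA\subset\cP\big(56\eps,2\psi(2\,\cdot)\big)\subset\cP\big(\eps,2\psi(112\,\cdot)\big)\subset\cP(\eps,\psi^+).
\]
Since $B$ is convex, \eqref{eq:third} holds on all of $\conv\cA$. Lemma~\ref{lem:quantile} gives $r_{\cA}\le r_{\conv\cA}\le3R$, so $\|r_{\cA}\|\le24\eps$. Thus $\lambda$ is admissible for $\mb$ in the definition of $W(24\eps,\psi)$. As $\mb$ was arbitrary, $W(24\eps,\psi)\le2^{14}n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gaplow}}
\label{sec:proofgaplow}
Fix $s\ge\gamma/32$ and $\bar g\in\G$. Put $A=\{\Delta'_f\le16s\}$, $\theta=1/64$ and
\[
f^\circ(\cdot\,;y)=\theta f(\cdot\,;y)+(1-\theta)\bar g\qquad\text{for all }y .
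\]
Then $f^\circ\in\G^M$, and its gap function is $\theta$ times that of $f$. We may assume that $\E_{f^\circ}T<\infty$. Let $\nu$ be the measure on $\X$ that counts the expected queries under $f^\circ$, all labels together. We claim that, for $g\in\G$,
\begin{equation}\label{eq:far}
|g(x)-\bar g(x)|>s\text{ for some }x\in A\quad\Longrightarrow\quad H^2_\nu(g,\bar g)\ge a:=\tfrac14\log\tfrac1{4\delta}.
\end{equation}

At such a point $x$, two labels have gap at most $16s$ under $f$. One of them, say $y$, satisfies $\PP_{f^\circ}(\hat y(x)\ne y)\ge1/2$. We build $f'\in\G^M$ from $f^\circ$ by replacing $\bar g$ with $(g+\bar g)/2$. If $g(x)<\bar g(x)$, we do so for the label $y$ only. If $g(x)>\bar g(x)$, we do so for all the other labels. In both cases, for every $y'\neq y$,
\[
f'(x;y')-f'(x;y)>\frac{(1-\theta)s}2-16\theta s=\frac{31s}{128}>\frac\gamma{256}.
\]
Hence $\PP_{f'}(\hat y(x)\ne y)\le\delta$.

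Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, for any two laws,
\[
\KL\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\sum_o\frac{(P(o)-Q(o))^2}{2(P(o)+Q(o))}\le2H^2(P,Q).
\]
By joint convexity of $\KL$, a query at a point $z$ therefore has divergence from $f^\circ$ to $f'$ at most twice the squared Hellinger distance between $\bar g$ and $g$ at $z$. By the chain rule and data processing, the expected sum under $f^\circ$ of these divergences is at least the binary divergence between the two probabilities of any event \citep[Lemma~1]{kcg}. Thus
\[
2H^2_\nu(g,\bar g)\ge\KL\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\delta)\big)\ge\tfrac12\log\tfrac1{4\delta},
\]
which is \eqref{eq:far}.

Apply (F3) to $3\nu/a$. We obtain an allocation $\lambda$ of mass $3\E_{f^\circ}T/a$ such that $H^2_\lambda(g,\bar g)\ge2$ for every $g$ as in \eqref{eq:far}. So $\lambda$ is admissible for $\bar g$ in the definition of $V(A,s)$. Taking the supremum over $\bar g$ and $s$ proves the theorem. \qed

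\subsection{Proofs of the consequences}
\label{sec:proofcons}
We use the following consequence of (F1): if $\lambda$ puts mass at least $2/t^2$ on a point $x$, then $H^2_\lambda(g,\bar g)\le1$ implies $|g(x)-\bar g(x)|\le t$.

\begin{proof}[Proof of Remark \ref{rem:log}]
Put mass $8/\eps^2$ on the last point where the reference regression function is at most $1/2$, and on the first point where it exceeds $1/2$, when these points exist. On the ball, the regression function is within $\eps/2$ of the reference at both points. By monotonicity, the Bayes classifier of the reference has regret at most $\eps$ everywhere. On the other hand, a correct learner identifies each of the $N+1$ noiseless thresholds with probability at least $11/12$, from $n$ binary outcomes. Hence $2^n\ge\frac{11}{12}(N+1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:excess}]
For the upper bound, run Algorithm~\ref{alg:main} with $\psi\equiv1$, accuracy $\gamma/(4C_\beta)$ and $\delta=\eps/2$. It then makes no use of $P_X$. At each point predict the more probable label, which at most doubles the regret. By \eqref{eq:convert}, the expected excess cost is at most $C_\beta(\gamma/(2C_\beta))^{\beta+1}+\eps/2\le\eps$. The budget follows from Theorem~\ref{th:up}, since $W(\cdot)$ is nonincreasing.

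For the lower bound, take a learner with expected excess cost at most $\eps$. Let $m$ and $x$ satisfy $u=\Delta'_m(x)>12\gamma$. The marginal with mass $u^\beta$ at $x$ and the remaining mass at $x_\circ$ satisfies Assumption~\ref{ass:noise}. So the learner errs at $x$ with probability at most $\eps/u^{\beta+1}\le1/12$. Its behavior does not depend on the marginal. With $\hat w\equiv12\gamma$, it is therefore pointwise $(12\gamma,\frac1{12})$-correct on $\cP$, and Theorem~\ref{th:low} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:param}]
Suppose that $\G$ contains $D+1$ affinely independent functions. On some $D$ points, the values of their convex combinations fill a set with nonempty interior in $\mathbb{R}^D$, so these points are pseudo-shattered. Hence the differences of elements of $\G$ span a finite-dimensional space of bounded functions. We can therefore take $N$ polynomial in $1/\gamma$, and there are finitely many points $x_i$ with $\sup|g-\bar g|\le C\max_i|g(x_i)-\bar g(x_i)|$ for all $g,\bar g\in\G$. Putting mass $2C^2/s^2$ on each of them shows that $V(\X,s)=O(s^{-2})$.

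Run Algorithm~\ref{alg:gap} with $\delta=\gamma^{\beta+1}$. Summing over its phases, it always makes $O(\gamma^{-2}\log(2/\gamma))$ queries. By \eqref{eq:convert}, its expected excess cost is $O(\gamma^{\beta+1})$. This is the upper bound.

For the lower bounds, take $g_0,g_1\in\G$ and $x$ with $a=g_1(x)-g_0(x)>0$. For $0<u\le a/2$ put
\[
g_\pm=\Big(\frac12\pm\frac u{2a}\Big)g_1+\Big(\frac12\mp\frac u{2a}\Big)g_0 .
\]
By data processing, the Bernoulli laws with means $g_+(z)$ and $g_-(z)$ have divergence $O(u^2)$ in both directions, uniformly in $z$. In problem $i\in\{1,2\}$, the label $i$ has cost function $g_-$, all other labels have $g_+$, and the costs are independent. Let $P_X$ have mass $u^\beta$ at $x$ and the rest at $x_\circ$. Both problems satisfy Assumption~\ref{ass:noise} for every $\tau$. Every classifier has excess cost at least $u^{\beta+1}$ in one of them.

The divergence between the two experiments is $O(nu^2)$ for $n$ queries, and $O(nu^{\beta+2})$ for $n$ passive observations. Take $u$ to be a small multiple of $n^{-1/2}$ or of $n^{-1/(\beta+2)}$, respectively. By Pinsker's inequality the total variation distance is then at most $1/2$. So the expected excess cost is at least $u^{\beta+1}/4$ in one of the two problems.
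\end{proof}

\textbf{The H\"older examples.} Let $L$ be the H\"older constant and $\varrho=(s/4L)^{1/\alpha}$. We may assume that $s\le1$, since $V(A,s)=0$ otherwise. Put mass $8/s^2$ on each point of a maximal $\varrho$-separated subset of $A=\{\Delta'_f\le16s\}$. On the Hellinger ball, $|g-\bar g|\le s/2$ at these points, so $|g-\bar g|\le s$ on $A$. The open balls of radius $\varrho/2$ around these points are disjoint. They lie in $\{\Delta'_f\le17s\}$, because $\Delta'_f$ is H\"older with constant $2L$. By Assumption~\ref{ass:noise} and the lower bound on the density, there are $O((\tau+s^\beta)s^{-d/\alpha})$ of them. This gives the bound on $\Gamma(f,\gamma)$.

Suppose now that the functions are also nondecreasing in the first coordinate. Take $O(s^{-(d-1)/\alpha})$ segments across the cube in this direction, such that every point is within $\varrho$ of one of them. On each segment choose $O(1/s)$ points, including the endpoints, such that $\bar g$ increases by at most $s/4$ between consecutive ones. Give each point mass $32/s^2$. On the Hellinger ball, $|g-\bar g|$ is at most $s/4$ at these points, at most $s/2$ on the segments by monotonicity, and at most $s$ everywhere. Hence $V(\X,s)=O(s^{-3-(d-1)/\alpha})$. In both examples $\log N=O(\log(2/\gamma))$, and the rates follow from Theorem~\ref{th:gapup} and \eqref{eq:convert}. \qed

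\begin{thebibliography}{99}
\bibitem[Agarwal(2013)]{agarwal} Agarwal, A. (2013). Selective sampling algorithms for cost-sensitive multiclass prediction. In \emph{International Conference on Machine Learning}.

\bibitem[arXiv:2612.44285(2026)]{dem} arXiv:2612.44285 (2026). Decision-entropy modulus: Sharp complexity characterizations for offline bandits. Preprint.

\bibitem[Castro \& Nowak(2008)]{castro} Castro, R.~M. \& Nowak, R.~D. (2008). Minimax bounds for active learning. \emph{IEEE Transactions on Information Theory} \textbf{54}, 2339--2353.

\bibitem[Chen et~al.(2024)]{chen} Chen, F., Foster, D.~J., Han, Y., Qian, J., Rakhlin, A. \& Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.

\bibitem[Chen \& Rakhlin(2025)]{cr} Chen, F. \& Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

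\bibitem[Chernoff(1959)]{chernoff} Chernoff, H. (1959). Sequential design of experiments. \emph{Annals of Mathematical Statistics} \textbf{30}, 755--770.

\bibitem[Degenne \& Koolen(2019)]{dk} Degenne, R. \& Koolen, W.~M. (2019). Pure exploration with multiple correct answers. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Donoho \& Liu(1991)]{dl} Donoho, D.~L. \& Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} \textbf{19}, 633--667.

\bibitem[Elkan(2001)]{elkan} Elkan, C. (2001). The foundations of cost-sensitive learning. In \emph{International Joint Conference on Artificial Intelligence}.

\bibitem[Fan(1953)]{fan} Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} \textbf{39}, 42--47.

\bibitem[Farina \& Perdomo(2026)]{fp} Farina, G. \& Perdomo, J.~C. (2026). Defensive generation. arXiv:2602.21390.

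\bibitem[Fiez et~al.(2019)]{fiez} Fiez, T., Jain, L., Jamieson, K. \& Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Foster et~al.(2021)]{fkqr} Foster, D.~J., Kakade, S.~M., Qian, J. \& Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

\bibitem[Foster et~al.(2022)]{frss} Foster, D.~J., Rakhlin, A., Sekhari, A. \& Sridharan, K. (2022). On the complexity of adversarial decision making. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Foster et~al.(2023)]{fgh} Foster, D.~J., Golowich, N. \& Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. In \emph{Conference on Learning Theory}.

\bibitem[Hanneke(2025)]{hanneke} Hanneke, S. (2025). Agnostic active learning is always better than passive learning. In \emph{Advances in Neural Information Processing Systems}.

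\bibitem[Hanneke \& Yang(2015)]{hy} Hanneke, S. \& Yang, L. (2015). Minimax analysis of active learning. \emph{Journal of Machine Learning Research} \textbf{16}, 3487--3602.

\bibitem[Hart(2022)]{hart} Hart, S. (2022). Calibrated forecasts: The minimax proof. arXiv:2209.05863.

\bibitem[Heged\"us(1995)]{hegedus} Heged\"us, T. (1995). Generalized teaching dimensions and the query complexity of learning. In \emph{Conference on Computational Learning Theory}.

\bibitem[Juditsky \& Nemirovski(2009)]{jn} Juditsky, A. \& Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Annals of Statistics} \textbf{37}, 2278--2300.

\bibitem[Kaufmann et~al.(2016)]{kcg} Kaufmann, E., Capp\'e, O. \& Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research} \textbf{17}, 1--42.

\bibitem[Kpotufe et~al.(2022)]{kpotufe} Kpotufe, S., Yuan, G. \& Zhao, Y. (2022). Nuances in margin conditions determine gains in active learning. In \emph{International Conference on Artificial Intelligence and Statistics}.

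\bibitem[Krishnamurthy et~al.(2019)]{coal} Krishnamurthy, A., Agarwal, A., Huang, T.-K., Daum\'e~III, H. \& Langford, J. (2019). Active learning for cost-sensitive classification. \emph{Journal of Machine Learning Research} \textbf{20}, 1--50.

\bibitem[Lattimore \& Gy\"orgy(2021)]{lg} Lattimore, T. \& Gy\"orgy, A. (2021). Mirror descent and the information ratio. In \emph{Conference on Learning Theory}.

\bibitem[Le~Cam(1986)]{lecam} Le~Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem[Locatelli et~al.(2017)]{locatelli} Locatelli, A., Carpentier, A. \& Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. In \emph{Conference on Learning Theory}.

\bibitem[Minsker(2012)]{minsker} Minsker, S. (2012). Plug-in approach to active learning. \emph{Journal of Machine Learning Research} \textbf{13}, 67--90.

\bibitem[Ndjia~Njike \& Siebert(2023)]{source} Ndjia~Njike, B. \& Siebert, X. (2023). Nonparametric active learning for cost-sensitive classification. arXiv:2310.00511.

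\bibitem[Polyanskiy \& Wu(2019)]{pw} Polyanskiy, Y. \& Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Vovk et~al.(2005)]{vovk} Vovk, V., Takemura, A. \& Shafer, G. (2005). Defensive forecasting. In \emph{International Workshop on Artificial Intelligence and Statistics}.
\end{thebibliography}
\end{document}
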